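\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\la}{\lambda}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cK}{{\mathcal K}}

\begin{document}

\title{On the effect of periodic terms on the rate of convergence for networks of heterogeneous processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider open Markovian networks of stations with heterogeneous processors. The routing is constant, the speeds within a station are proportional, and the intensities are bounded and have time averages under which every station is underloaded. For any routing and any fixed periodic profile, the exponential rate of convergence is explicit and equals that of the averaged network once a single bottleneck is close enough to saturation. At an arbitrary load we find the best rate that the averages guarantee. It is an explicit minimum over the stations for a feed-forward network, and zero for every network with feedback. For single-processor stations, the rate is therefore the same for all periodic intensities with given averages if and only if the network is feed-forward. For one station with two equal processors, time dependence can slow the convergence but cannot accelerate it.
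\end{abstract}

\section{Introduction}

In this paper we ask when the rate of convergence of a non-stationary queueing model is determined by the time averages of its intensities. The question comes from the work of Zeifman, Satin, Kiseleva, Panfilova and Korolev \cite{Z18} on the two-processor heterogeneous system of \cite{Dh,AA}. In all their numerical examples the periodic model and its averaged version converged equally fast. Their Remark~2 states this as a general rule, without proof. We study this rule for networks whose stations are heterogeneous systems with any number of processors.

For a single queue with identical servers, the logarithmic norm method \cite{Z95} gives a lower bound on the rate in terms of the averages, and this bound is sharp in heavy traffic, see Granovsky and Zeifman \cite[Section~6]{GZ}. For networks, the published results on the exact rate that we know require constant intensities and single-server stations in series. They are due to Blanc \cite{Bl} for two stations and to Dieker and Warren \cite{DW} for any number. For general homogeneous Jackson networks, exponential convergence was proved in \cite{FMMS}, bounds on the spectral gap are given in \cite{MX}, and Ignatiouk-Robert and Tibi \cite{IT} estimated the essential spectral radius.

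Our standing assumptions are constant routing, proportional speeds within each station, and bounded intensities with underloaded averages. We obtain three results.

\smallskip\noindent
(1) \emph{The rule is true near the saturation of a single bottleneck}, for any routing and any fixed periodic profile. Theorem~\ref{th:heavy} gives the exact rate.

\smallskip\noindent
(2) \emph{At an arbitrary load the answer depends on feedback.} Theorem~\ref{th:all} computes the infimum of the rate over all intensities with given averages. With feedback it is zero at every load. Without feedback it is explicit, and it is the exact rate for all intensities, periodic or not, under an explicit condition on the slowest processors.

\smallskip\noindent
(3) \emph{For one station with two equal processors the rule can err in only one direction.} The averaged system converges at least as fast as any time-dependent one (Theorem~\ref{th:two}). This is an analogue, for the rate of convergence, of Ross's conjecture on mean delay \cite{Ross,Rol}. An inequality of the same kind for the throughput of a nonlinear flow model was recently proved in \cite{MM}.

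\smallskip
The proofs use the standard coupling with a second-class particle \cite{Lig} and the exponential functions of \cite{IT}. The weights in Theorem~\ref{th:all} are integrals of such functions over a polytope. Penalized mixtures of exponentials also occur in importance sampling \cite{DuW}. Theorem~\ref{th:two} rests on a concave functional in place of a norm.

\section{Description of the model}

The network has stations $1,\dots,d$ and works as follows.

\smallskip\noindent
(i) Jobs enter station $j$ from outside as a Poisson process of intensity $\la_j(t)$.

\smallskip\noindent
(ii) Station $j$ has an unlimited queue and $N_j$ exponential processors with speeds $a_{jk}\mu_j(t)$, where $a_{j1}\ge\dots\ge a_{jN_j}>0$ and $\sum_k a_{jk}=1$. A job takes the fastest idle processor, with ties broken by index, and stays there until it is served. We write $a_j=a_{jN_j}$ for the share of the slowest processor.

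\smallskip\noindent
(iii) A job served at $j$ moves to $k$ with probability $p_{jk}$ and leaves the network with the remaining probability. The matrix $P=(p_{jk})$ has zero diagonal and spectral radius less than one. The network is \emph{feed-forward} if the graph of $P$ has no directed cycle, and has \emph{feedback} otherwise.

\smallskip
The periodic models of \cite{Z18} correspond to $d=1$, $N_1=2$.

The intensities are nonnegative, bounded and measurable, and have averages $\bar\la_j$, $\bar\mu_j$. This means that
$$
\Delta(t)=\max_j\sup_{v\le t}\left(\Big|\int_0^v(\la_j(u)-\bar\la_j)\,du\Big|+\Big|\int_0^v(\mu_j(u)-\bar\mu_j)\,du\Big|\right)=o(t).
$$
For periodic intensities $\Delta$ is bounded. Put $G=(I-P)^{-1}$ and $\nu_j=\sum_i\bar\la_iG_{ij}$. We assume that $0<\nu_j<\bar\mu_j$ for all $j$.

Since $G_{ij}$ is the mean number of visits to $j$ starting from $i$, we have $G_{ij}\le G_{jj}$. The flow of jobs that ever visit $i$ is $\nu_i/G_{ii}$, so $\nu_iG_{ij}/G_{ii}\le\nu_j$. Hence
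\begin{equation}\label{G}
\nu_iG_{ij}^2\le \nu_jG_{ii}G_{jj}.
\end{equation}

A state $\xi$ lists the busy processors and the queue lengths. We denote by $x=(x_1,\dots,x_d)$ the numbers of jobs at the stations in state $\xi$, by $|x|$ their sum, and by $X(t)$ the corresponding process. Let $\vp^\xi(t)$ be the solution of the forward Kolmogorov system that starts from $\xi$, and let $0$ be the empty state. The \emph{rate of convergence} is
$$
\beta=\sup\left\{c:\ \|\vp^{\xi}(t)-\vp^{\xi'}(t)\|_1=O(e^{-ct})\ \mbox{ for all }\xi,\xi'\right\}.
$$
We shall compare it with the \emph{bottleneck rate}
$$
\gamma=\min_j\frac{(\sqrt{\bar\mu_j}-\sqrt{\nu_j})^2}{G_{jj}}.
$$
In estimates, $c$ and $C$ are positive constants that may change from line to line.

\section{Bounds on the rate of convergence}

A \emph{pair} $e=(\xi,\xi^+)$ consists of two states that differ by one extra job in $\xi^+$, say at station $i$. If $x_i<N_i$, the extra job occupies a processor that is idle in $\xi$. Otherwise it is waiting.

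Run two copies of the network from $\xi$ and $\xi^+$ with the same Poisson clocks for arrivals and for potential service completions, and with the same routing decisions. They continue to form a pair until the time $\tau$ when they merge. Indeed, only three events affect the extra job.
\begin{itemize}
\item An arriving job takes, in the lower copy, the processor of the extra job. The extra job is then found on the next idle processor, or in the queue.
\item The extra job is waiting and a processor becomes idle in the lower copy. The extra job then occupies that processor.
\item The extra job is served. It is then routed according to $P$, and the lower copy does not change.
\end{itemize}
From now on $X(t)$ refers to the lower copy.

\begin{lemma}\label{l:pair}
We have $\|\vp^{\xi}(t)-\vp^{\xi^+}(t)\|_1\le2\PP_e(\tau>t)$, and $\beta$ is the supremum of those $c$ for which $\PP_e(\tau>t)=O(e^{-ct})$ for all pairs $e$.
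\end{lemma}

\begin{proof}
The first claim is the coupling inequality. Every state $\xi$ is joined to $0$ by a chain of $|x|$ pairs, so $\beta$ is at least the supremum. Conversely, for every $n$,
$$
\PP_e(\tau>t)=\EE|X^+(t)|-\EE|X(t)|\le n\|\vp^{\xi}(t)-\vp^{\xi^+}(t)\|_1+\EE(|X^+(t)|-n)_+ .
$$
The number of arrivals is Poisson with mean $O(t)$. For $n=C(1+t)$ with $C$ large, the last term therefore decays at any prescribed exponential rate.
\end{proof}

Let $L_t$ be the generator of the network and put $\cA=\partial_t+L_t$. Let $\cB$ be the same operator for the pair process killed at $\tau$. On a function $U_t(\xi,i)$ of the lower state and the station of the extra job,
\begin{equation}\label{B}
\cB U=\cA U(\cdot,i)+m\Big(\sum_jp_{ij}U_t(\xi,j)-U_t(\xi,i)\Big),
\end{equation}
where $m$ is the speed at which the extra job is being served. For a positive function $U_t(e)$ and a constant $\alpha$, Dynkin's formula gives
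\begin{equation}\label{lognorm}
\cB U\le-\alpha U\ \mbox{ on }[0,t]\quad\Longrightarrow\quad
\PP_e(\tau>t)\le e^{-\alpha t}\,U_0(e)\big/\inf U_t .
\end{equation}
It applies because all our functions grow at most exponentially in $|x|$. This is the logarithmic norm bound for the pair process, with time-dependent weights $U$.

For $w\in(-1,\infty)^d$ put
$$
F_w(x)=\prod_j(1+w_j)^{x_j},\qquad r=(I-P)w,\qquad s_j=\frac{r_j}{1+w_j}.
$$
A service completion at $j$ multiplies $F_w$ on average by $1-s_j$. Hence
$$
L_tF_w=\Big(\Psi_t(w)+\sum_j\iota_js_j\Big)F_w,\qquad \Psi_t(w)=\sum_j\big(\la_j(t)w_j-\mu_j(t)s_j\big),
$$
where $\iota_j$ is the total speed of the idle processors at $j$, so that $0\le\iota_j\le\mu_j(t)\one_{\{x_j<N_j\}}$. The time average of $\Psi_t$ is
\begin{equation}\label{Psi}
\bar\Psi(w)=-\sum_jr_j\Big(\frac{\bar\mu_j}{1+w_j}-\nu_j\Big).
\end{equation}
Put $R_t(w)=\int_0^t(\Psi_u(w)-\bar\Psi(w))\,du$ and $E_w=e^{-R_t(w)}F_w$. Then
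\begin{equation}\label{E}
\cA E_w=\Big(\bar\Psi(w)+\sum_j\iota_js_j\Big)E_w .
\end{equation}
Note that $R_t(0)=0$ and that $|\nabla R_t|\le C\Delta(t)$ on compact sets.

The following bound is a non-stationary counterpart of \cite[Theorem~3]{IT}.

\begin{proposition}\label{p:upper}
For every network and all intensities as in Section~2, $\beta\le\gamma$.
\end{proposition}

\begin{proof}
\emph{A tilted network.} Let station $b$ attain the minimum in $\gamma$, and put $\theta_j=\sqrt{\gamma G_{jj}/\nu_j}$. Then $\nu_j(1+\theta_j)^2\le\bar\mu_j$, with equality for $j=b$. Define
\begin{equation}\label{q}
q_j=G_{jb}/G_{bb},\qquad w=\theta_bq .
\end{equation}
For this $w$ we have $r_j=0$ for $j\ne b$, $r_b=\theta_b/G_{bb}$ and $\bar\Psi(w)=-\gamma$.

Multiply the intensity of each transition $\xi\to\xi'$ by $F_w(x')/F_w(x)$. The result is a network of the form (i)--(iii), with
$$
\tilde\la_j(t)=(1+w_j)\la_j(t),\quad \tilde\mu_j(t)=(1-s_j)\mu_j(t),\quad \tilde p_{jk}=\frac{p_{jk}(1+w_k)}{1+(Pw)_j}.
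$$
Substitution shows that its traffic equations are solved by
$$
\tilde\nu_j=\big(1+(Pw)_j\big)\big(\nu_j+\theta_b\nu_bG_{bj}/G_{bb}\big).
$$
By (\ref{G}), $w_j\le\theta_j$ and $\theta_b\nu_bG_{bj}/G_{bb}\le\nu_j\theta_j$. Hence the mean spare capacities $\kappa_j=(1-s_j)\bar\mu_j-\tilde\nu_j$ are nonnegative for $j\ne b$. Direct calculation gives $\kappa_b=0$.

\emph{Filling station $b$.} Start from the empty state with an extra job at $b$. Fix $\epsilon\in(0,1)$, and put $n=\lfloor\epsilon t\rfloor$ and $N=\max_jN_j$. Choose a simple path $j_0,\dots,j_l=b$ in the graph of $P$ with $\bar\la_{j_0}>0$. Cut $[0,\epsilon t]$ into equal intervals numbered $0,\dots,l$. In interval $0$ require exactly $n+lN$ arrivals at $j_0$. In interval $k\ge1$ require exactly $n+(l-k)N$ completions at $j_{k-1}$, all routed to $j_k$. Require that no other clock rings.

All processors of $j_{k-1}$ stay busy during interval $k$. Thus we have prescribed values of order $\epsilon t$ for Poisson variables with means of order $\epsilon t$. For large $t$ this event has probability at least $e^{-C\epsilon t}$, with $C$ independent of $\epsilon$. On it, $X_b(\epsilon t)=n$, the other stations hold at most $N$ jobs each, and the extra job is waiting at $b$. It waits until the first later time $\sigma$ at which $X_b<N_b$.

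\emph{Keeping station $b$ busy.} Run the tilted network from time $\epsilon t$, and put $Z_j(v)=\int_{\epsilon t}^v(\tilde\iota_j-\kappa_j)\,du$. In terms of row vectors,
$$
X(v)=X(\epsilon t)+Z(v)(I-\tilde P)+\mathcal E(v).
$$
Here $\mathcal E$ is the sum of a term $O(\Delta(t))$ and a martingale with bounded jumps and bounded jump rate. So $D=2N+\max_j\sup_{v\le t}|\mathcal E_j(v)|$ is $o(t)$ in probability.

We use the usual reflection estimate \cite{HR}. Let $z_j$ be the supremum of $|Z_j|$ up to time $\min(\sigma,t)$. Then $z_b=0$. For $j\neq b$, the inequality $X_j\ge0$ gives $Z_j\ge-(z\tilde P)_j-D$. Whenever $Z_j>(z\tilde P)_j+D$, we have $X_j\ge N_j$, so $Z_j$ cannot increase. Thus $z_j\le(z\tilde P)_j+D$ for all $j$, and therefore $z_j\le CD$. It follows that, with tilted probability tending to one, $\sigma>t$ and $X(t)-X(\epsilon t)=o(t)$.

On $\{\sigma>t\}$ the density of the original law with respect to the tilted one is
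$$
\frac{F_w(X(\epsilon t))}{F_w(X(t))}\exp\int_{\epsilon t}^t\Psi_u(w)\,du .
$$
Hence $\PP_e(\tau>t)\ge e^{-(\gamma+C\epsilon)t-o(t)}$. Apply Lemma~\ref{l:pair} and let $\epsilon\to0$.
\end{proof}

\section{The case of one heavily loaded station}

Fix intensities $\la_j^\circ(t)$ and $\mu_j(t)$ with bounded $\Delta$, for example periodic ones. Suppose that the corresponding mean flows saturate exactly one station $b$:
\begin{equation}\label{sat}
\nu_b^\circ=\bar\mu_b,\qquad 0<\nu_j^\circ<\bar\mu_j\quad(j\ne b).
\end{equation}
Consider the network with arrival intensities $\la_j(t)=\rho\la_j^\circ(t)$, where $\rho<1$ is the mean load of $b$. The routing is arbitrary.

\begin{theorem}\label{th:heavy}
Under these assumptions there are $\rho_0<1$ and $C$ such that for all $\rho\in(\rho_0,1)$
$$
\beta=\gamma=\frac{\bar\mu_b(1-\sqrt\rho\,)^2}{G_{bb}},
\qquad
\|\vp^\xi(t)-\vp^0(t)\|_1\le C^{|x|}e^{-\gamma t}\quad\mbox{for all }\xi,\ t\ge0 .
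$$
In particular, for $\rho$ close to $1$ the network and its averaged version have the same rate of convergence.
\end{theorem}

\begin{proof}
Throughout, $\rho$ is close to $1$ and the constants do not depend on $\rho$. The minimum in $\gamma$ is then attained at $b$. Put $\theta=\rho^{-1/2}-1$, take $q$ from (\ref{q}), and let $\chi=\one_{\{x_b<N_b\}}$. By (\ref{E}),
\begin{equation}\label{Eq}
(\cA+\gamma)E_{\theta q}\le C\theta\chi E_{\theta q}.
\end{equation}
We first confine this error to a finite set. More precisely, we construct a function $H_t(\xi)$ and a finite set $\Omega$, independent of $\rho$, such that
\begin{equation}\label{H}
\tfrac12\le H\le C^{|x|+1},\qquad (\cA+\gamma)H\le C\theta\one_\Omega .
\end{equation}
For $d=1$ we can take $H=E_{\theta q}$, so let $d\ge2$ in Steps 1 and 2.

\emph{Step 1: weights for the other stations.} We adapt the Lyapunov functions of \cite[Corollary~2.1]{IT}. Let $J$ be the set of stations other than $b$, let $G'=(I-P_{JJ})^{-1}$, and write $|x|'=\sum_{j\in J}x_j$. For $i\in J$ put $n_i=\sum_{j\in J}G'_{ji}$, and let $M=3\sum_{i\in J}n_i$. Define
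$$
g^i_j=MG'_{ji}/n_i\ \ (j\in J),\qquad g^i_b=0,\qquad W_i=\sum_jx_jg_j^i,\qquad W=\max_{i\in J}W_i .
$$
From $G'=I+G'P_{JJ}$ we get $n_i=1+\sum_{k\in J}n_kp_{ki}$ and $n_iW_i=Mx_i+\sum_{k\in J}n_kW_kp_{ki}$. Therefore
\begin{equation}\label{W}
W\ge3|x|',\qquad W_i\le(1-1/n_i)W+Mx_i .
\end{equation}

For small $\eta>0$ let $w^0=-\eta q$ and $w^i=\eta(g^i-q)$. For $w^0$ the only nonzero component of $r$ is $r_b<0$. For $w^i$ the only ones are $r_i=\eta M/n_i$ and $r_b<0$, with $r_b=O(\eta)$. At $\rho=1$, formulas (\ref{Psi}) and (\ref{sat}) give
$$
\bar\Psi(w^0)=\frac{\eta^2\bar\mu_b}{(1-\eta)G_{bb}},\qquad
\bar\Psi(w^i)=-\frac{\eta M}{n_i}(\bar\mu_i-\nu_i^\circ)+O(\eta^2).
$$
Moreover, $\log(F_{w^i}/F_{w^0})=\eta W_i+O(\eta^2|x|')$ and $(1-\eta)^{|x|}\le F_{w^0}\le1$.

Fix $\eta$ small enough, and put $V=\sum_{i\in J}E_{w^i}$. By continuity in $\rho$ there is $c_0>0$ with $\bar\Psi(w^0)\ge c_0$ and $\bar\Psi(w^i)\le-2c_0$. Since $R_t$ is bounded, (\ref{W}) gives
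\begin{equation}\label{dom}
E_{w^i}\le Ce^{-c|x|'}V\ \mbox{ if }x_i<N_i,\qquad
V\ge c\,e^{\eta|x|'}\ \mbox{ if }x_b<N_b .
\end{equation}
Now (\ref{E}) yields
$$
\cA E_{w^0}\ge c_0E_{w^0}-C\chi,\qquad
\cA V\le-2c_0V+C\!\!\sum_{i\in J:\,x_i<N_i}\!\!E_{w^i}\le-c_0V+C_1E_{w^0}.
$$
The last inequality follows from (\ref{dom}) when $|x|'$ is large, and from $V\le CE_{w^0}$ when $|x|'$ is bounded. Thus $Y=V-(C_1/c_0)E_{w^0}$ satisfies
$$
-C\le Y\le V,\qquad \cA Y\le-c_0V+C\chi .
$$

\emph{Step 2: the function $H$.} For $\theta\le\eta$, by (\ref{dom}) the right-hand side of (\ref{Eq}) is at most $C_2\theta V$. Put $C_3=4C_2/c_0$ and $H=E_{\theta q}+C_3\theta Y$. Once $\gamma\le c_0/4$,
$$
(\cA+\gamma)H\le C_3\theta\Big(-\frac{c_0}2V+C\chi\Big).
$$
By (\ref{dom}) the right-hand side is positive only on a fixed finite set. Also $H\ge e^{-C\theta}-C\theta\ge1/2$. This proves (\ref{H}).

\emph{Step 3: the extra job absorbs the remaining error.} Since $\Delta$ is bounded, there is $T_0$ with $\int_t^{t+T_0}\mu_j(u)\,du\ge1$ for all $t$ and $j$. If $\xi\in\Omega$, the upper copy can be emptied by a bounded number of prescribed completions. Require one of them, and no other event, in each successive interval of length $T_0$. This shows that for some fixed $\ell$ we have $\PP_{t,e}(\tau\le t+\ell)\ge c$ for every pair $e$ with $\xi\in\Omega$ and every starting time $t$. Put
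$$
S_t(e)=\frac1\ell\int_t^{t+\ell}\PP_{t,e}(\tau>u)\,du .
$$
The killing rate is bounded, so $c\le S\le1$. The backward Kolmogorov equation gives
$$
\cB S=-\ell^{-1}\PP_{t,e}(\tau\le t+\ell)\le-c\one_\Omega .
$$
Let $U=H-\frac12+\frac12S$, so that $c/2\le U\le H$. Since $H-\frac12\ge0$ depends only on $t$ and $\xi$, formula (\ref{B}) gives $\cB(H-\frac12)\le\cA H$. For small $\theta$ we obtain
$$
\cB U\le-\gamma H+(C\theta-c/2)\one_\Omega\le-\gamma U .
$$
By (\ref{lognorm}), $\PP_e(\tau>t)\le C^{|x|+1}e^{-\gamma t}$. Summing along a chain of pairs gives the stated bound, and Proposition~\ref{p:upper} gives $\beta=\gamma$. The same argument applies to the averaged intensities.
\end{proof}

\section{The case of an arbitrary load}

Put $\varphi_j(s)=s\big(\bar\mu_j-\nu_j/(1-s)\big)$ for $0\le s<1$. This function is strictly concave and is largest at $s=1-\sqrt{\nu_j/\bar\mu_j}$. Define $\beta_*=\min_j\beta_j$, where
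$$
\beta_j=\max_{s\le a_j}\varphi_j(s)=
\begin{cases}
(\sqrt{\bar\mu_j}-\sqrt{\nu_j})^2, & \nu_j\ge(1-a_j)^2\bar\mu_j,\\[2pt]
a_j\big(\bar\mu_j-\nu_j/(1-a_j)\big), & \nu_j<(1-a_j)^2\bar\mu_j .
\end{cases}
$$
For one station with identical servers, $\beta_*$ is the optimized bound of \cite[Proposition~6]{GZ}.

\begin{theorem}\label{th:all}
Fix the routing, the shares $a_{jk}$ and the averages $\bar\la_j$, $\bar\mu_j$.

\noindent{\rm(a)} If the network is feed-forward, then for all bounded intensities with these averages there is $C$ such that
\begin{equation}\label{ff}
\|\vp^\xi(t)-\vp^0(t)\|_1\le C^{|x|}\exp\big(-\beta_*t+C\sqrt t+C\Delta(t)\big).
\end{equation}
Hence $\beta_*\le\beta\le\gamma$.

\noindent{\rm(b)} The infimum of $\beta$ over all bounded periodic intensities with these averages equals $\beta_*$ if the network is feed-forward, and $0$ if it has feedback.
\end{theorem}

In the feed-forward case number the stations so that $p_{jk}=0$ for $k\le j$. Then $G_{jj}=1$ and $G_{jk}\le1$. In this section put $\theta_j=\sqrt{\beta_*/\nu_j}$. From $\beta_*\le\gamma$ and (\ref{G}),
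\begin{equation}\label{th}
\nu_j(1+\theta_j)^2\le\bar\mu_j,\qquad \nu_k\theta_kG_{kj}\le\nu_j\theta_j,\qquad G_{kj}\theta_j\le\theta_k .
\end{equation}
Consider the polytope
$$
\cK=\{w:\ r_j\ge0\ \mbox{ and }\ w_j\le\theta_j\ \mbox{ for all }j\}.
$$
It has nonempty interior. On it $w=Gr\ge r\ge0$ and $0\le s_j<1$.

\begin{lemma}\label{l:K}
Let the network be feed-forward and let $w\in\cK$. If $w_k=\theta_k$ for some $k$, or $s_i\ge a_i$ for some $i$, then $\bar\Psi(w)\le-\beta_*$.
\end{lemma}

\begin{proof}
By (\ref{th}), for every $k$ the $j$th term of the sum in (\ref{Psi}) is at least $r_j\nu_j\theta_j\ge\nu_k\theta_kG_{kj}r_j$. Hence $-\bar\Psi(w)\ge\nu_k\theta_kw_k$, which proves the first case.

For the second case put $h=(Pw)_i=w_i-r_i$. The terms with $j\ne i$ add up to at least $\nu_i\theta_ih$. The $i$th term is $\bar\mu_is_i-\nu_ir_i$, and
$$
r_i=\frac{s_i}{1-s_i}(1+h),\qquad \frac{s_i}{1-s_i}\le r_i\le\theta_i .
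$$
Thus $-\bar\Psi(w)\ge\varphi_i(s_i)$. Finally $1/(1-s_i)\le1+\theta_i\le\sqrt{\bar\mu_i/\nu_i}$, so $\varphi_i$ increases on $[0,s_i]$. Therefore $\varphi_i(s_i)\ge\beta_i\ge\beta_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}(a)]
Fix a horizon $t_1$ and put $\kappa=1+\sqrt{t_1}$. Let $K=C_0(\kappa+\Delta(t_1))$ and $K'=C_0K$, where $C_0$ is a large constant independent of $t_1$. For $t\le t_1$ define
$$
V_t(\xi,i)=\int_{\cK}e^{\Phi(w)}dw,\qquad
\Phi(w)=\sum_j(x_j-K)\log(1+w_j)-R_t(w)+K'\min(s_i,a_i).
$$
Let $\langle\cdot\rangle$ be the mean with respect to the probability density proportional to $e^\Phi$ on $\cK$. By (\ref{E}),
\begin{equation}\label{AV}
\cA V=\Big(\langle\bar\Psi\rangle+\sum_j\iota_j\langle s_j\rangle\Big)V .
\end{equation}
We estimate these means by slicing $\cK$ into parallel segments. We use the following elementary fact. If the logarithm of a probability density on a segment decreases with slope at least $\kappa$ away from one end, then the mean distance to that end is at most $1/\kappa$.

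\emph{(1) If $j\ne i$ and $x_j<N_j$, then $\langle s_j\rangle\le1/\kappa$.} Vary $w_j$ with the other coordinates fixed. The only constraint that bounds $w_j$ from below is $r_j\ge0$, so $r_j$ is the distance to the left end of the segment. Since $s_i$ does not increase with $w_j$,
$$
\frac{\partial\Phi}{\partial w_j}\le-\frac{K-N_j}{1+\theta_j}+C\Delta(t_1)\le-\kappa .
$$
Hence $\langle s_j\rangle\le\langle r_j\rangle\le1/\kappa$.

\emph{(2) If $x_i<N_i$, then $\langle s_i\rangle\le a_i+1/\kappa$.} Vary $w_i$ in the same way. Then $s_i$ increases from $0$ with derivative at most $1$. On the part of the segment where $s_i>a_i$, the last term of $\Phi$ is constant, so $\partial\Phi/\partial w_i\le-\kappa$ there. Hence $\langle(s_i-a_i)_+\rangle\le1/\kappa$.

\emph{(3) In every state, $\langle\bar\Psi\rangle\le-\beta_*+C/\kappa$.} Vary $r_i$ with the other $r_j$ fixed, so that $w$ moves along the $i$th column of $G$. At the right end of the segment $w_k=\theta_k$ for some $k$. As the network is feed-forward, $(Pw)_i$ stays constant, and $\partial s_i/\partial r_i\ge(1+\theta_i)^{-2}$. On the initial part of the segment, where $s_i<a_i$,
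$$
\frac{\partial\Phi}{\partial r_i}\ge\frac{K'}{(1+\theta_i)^2}-Kd-C\Delta(t_1)\ge\kappa .
$$
By Lemma~\ref{l:K}, $\bar\Psi\le-\beta_*$ at the right end of this part and on the rest of the segment. The claim follows because $\bar\Psi$ is Lipschitz on $\cK$.

Substituting (1)--(3) into (\ref{AV}), we get
$$
\cA V\le(-\beta_*+C/\kappa+a_i\iota_i)V .
$$
If $\iota_i>0$, the extra job is in service, so $m\ge a_i\mu_i(t)\ge a_i\iota_i$. Put $U_t(\xi,i)=(\kappa e^{K'})^{-i}V_t(\xi,i)$. Since $V_t(\xi,j)\le e^{K'}V_t(\xi,i)$, we have $U_t(\xi,j)\le U_t(\xi,i)/\kappa$ for $j>i$. Now (\ref{B}) gives
$$
\cB U\le(-\beta_*+C/\kappa)U\quad\mbox{on }[0,t_1].
$$
Also $U_{t_1}\ge e^{-CK}$ and $U_0\le e^{CK}\prod_j(1+\theta_j)^{x_j}$. By (\ref{lognorm}),
$$
\PP_e(\tau>t_1)\le C^{|x|+1}\exp\big(-\beta_*t_1+C\sqrt{t_1}+C\Delta(t_1)\big).
$$
Summing along a chain of pairs proves (\ref{ff}). The bound $\beta\le\gamma$ is Proposition~\ref{p:upper}.
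\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}(b)]
The same intensities serve in both cases. Cut a long period $T$ into equal parts numbered $0,\dots,d$. In part $0$ jobs arrive with intensities $(d+1)\bar\la_j$ and no station works. In part $j\ge1$ there are no external arrivals and only station $j$ works, with total speed $(d+1)\bar\mu_j$.

\emph{Feedback.} Start the extra job on a cycle of $P$, and let $p$ be the least routing probability along this cycle. In each part the extra job moves at most once, because its destination is switched off. Hence $\PP_e(\tau>kT)\ge p^{dk}$ for all $k$. So $\beta\le dT^{-1}\log(1/p)$, which tends to $0$.

\emph{No feedback.} If $\beta_*=\gamma$, the claim follows from (a). Otherwise $\beta_*=\beta_i$ for a station $i$ with $\delta^2\nu_i<\bar\mu_i$, where $\delta=1/(1-a_i)$. Then
$$
\beta_*=a_i\bar\mu_i-(\delta-1)\nu_i=(\delta-1)(\bar\mu_i/\delta-\nu_i)\ge\nu_i(\delta-1)^2,
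$$
so $\delta-1\le\theta_i$. We bound from below the probability that an extra job at station $i$ stays there for a whole period.

Suppose first that the lower copy is empty at the start of the period. Draw the route of each job on its arrival. The number $A$ of jobs whose route contains $i$ is Poisson with mean $\nu_iT$. Condition on $A=n$, where $n=\lfloor\delta\nu_iT\rfloor$. For $j<i$, the number of jobs whose route contains $j$ is then
$$
\nu_j\big(1+(\delta-1)G_{ji}\big)T+o(T)
$$
in probability. By (\ref{th}) the coefficient of $T$ is at most $\nu_j(1+\theta_j)<\bar\mu_j$. So, with conditional probability tending to one, each station $j<i$ is emptied during its own part. For large $T$, therefore, $X_i\ge n$ at the start of part $i$ with probability at least $\PP(A=n)/2$. By the coupling, the same holds from any initial state.

On this event the extra job is waiting. It enters service no earlier than at completion number $n'=n-N_i+1$. It then takes the slowest processor with probability $a_i$, and is not displaced, since no job arrives at $i$ during part $i$. Let $\Gamma$ be a sum of $n'$ independent standard exponential variables. The extra job survives part $i$ with probability at least
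$$
a_i\EE e^{-a_i(\bar\mu_iT-\Gamma)_+}
\ge a_ie^{-a_i\bar\mu_iT}\,\EE\big[e^{a_i\Gamma};\Gamma\le\bar\mu_iT\big]
=a_ie^{-a_i\bar\mu_iT}\delta^{n'}\PP(\delta\Gamma\le\bar\mu_iT).
$$
The last probability tends to one because $\delta^2\nu_i<\bar\mu_i$. By Stirling's formula, $\delta^n\PP(A=n)\ge cT^{-1/2}e^{(\delta-1)\nu_iT}$.

Thus, whatever the state at the start of a period, the extra job stays at $i$ throughout it with probability at least $cT^{-1/2}e^{-\beta_*T}$. By the Markov property and Lemma~\ref{l:pair}, $\beta\le\beta_*+O(T^{-1}\log T)$.
\end{proof}

\begin{corollary}\label{c:iff}
The equality $\beta=\gamma$ holds for all bounded periodic intensities with given averages if and only if the network is feed-forward and $\beta_*=\gamma$. It then holds for non-periodic intensities as well. If all $N_j=1$, then $\beta$ is the same for all bounded periodic intensities with given averages if and only if the network is feed-forward.
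\end{corollary}

\begin{proof}
The first two claims follow from Theorem~\ref{th:all}. If all $N_j=1$, then all $a_j=1$, so $\beta_*=\gamma$ in the feed-forward case. With feedback the infimum of $\beta$ is zero, whereas a stable Jackson network with constant intensities converges exponentially \cite{FMMS}.
\end{proof}

{\bf Remark 1.} By Theorem~\ref{th:all}(b), for a network with feedback the threshold $\rho_0$ in Theorem~\ref{th:heavy} cannot be chosen independently of the periodic profile. We do not determine the rate of a given network with feedback outside the range of Theorem~\ref{th:heavy}.

\smallskip
{\bf Remark 2.} For $T$-periodic intensities, $\vp^0(t+T)$ is a mixture of the $\vp^\xi(t)$ with weights that have Poisson tails. The bounds of Theorems~\ref{th:heavy} and~\ref{th:all}(a) therefore apply, up to a constant, to $\|\vp^0(t+T)-\vp^0(t)\|_1$. Summation shows that, under the assumptions of either, there is a $T$-periodic limiting solution and that it is approached with the same bound.

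\section{The case of two equal processors}

Let $d=1$, $N_1=2$ and $a_1=1/2$. We drop the station index and put $\rho=\bar\la/\bar\mu$. For $\rho<1/9$ define $y\in(0,1/3)$ by $y(1-y)=2\rho$. The spectral gap of the averaged $M/M/2$ queue is classical \cite{KM,vD}:
$$
\beta_0=\bar\mu(1-\sqrt\rho\,)^2\ \ (\rho\ge1/9),\qquad
\beta_0=\bar\mu(1-y^2)/2\ \ (\rho<1/9).
$$

\begin{theorem}\label{th:two}
For one station with two equal processors and any bounded intensities with averages $0<\bar\la<\bar\mu$,
$$
\beta_*\le\beta\le\beta_0 .
$$
Constant intensities attain the upper bound, and periodic ones approach the lower bound. The two bounds coincide if and only if $\rho\ge1/4$.
\end{theorem}

\begin{proof}
The probabilities $z_n(t)=\PP_e(\tau>t,\ X(t)=n)$ satisfy
\begin{equation}\label{z}
\dot z_0=-\la z_0+\frac\mu2(z_1-z_0),\qquad
\dot z_n=\la(z_{n-1}-z_n)+\mu(z_{n+1}-z_n),\quad n\ge1 .
\end{equation}
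For constant intensities take the weights $f_0=2$ and $f_n=\delta_0^n$ for $n\ge1$. Here $\delta_0=\rho^{-1/2}$ if $\rho\ge1/9$, and $\delta_0=2/(1-y)$ otherwise. Substitution gives $\frac d{dt}\sum f_nz_n\le-\beta_0\sum f_nz_n$, so $\beta\ge\beta_0$ in this case.

The claims about $\beta_*$ follow from Theorem~\ref{th:all}. For $\rho\ge1/4$ we have $\beta_*=\beta_0$, and for $\rho<1/4$ we have $\beta_*=\bar\mu(1/2-\rho)<\beta_0$. It remains to prove $\beta\le\beta_0$ for all intensities. For $\rho\ge1/9$ this is Proposition~\ref{p:upper}.

Let $\rho<1/9$, and start from an empty lower copy. All $z_n$ are positive from some time $t_0$ on. Put
$$
\omega=\frac{2y}{1-y}\in(0,1),\qquad \alpha=1-\frac\omega2=\frac{1-2y}{1-y},\qquad v_n=(z_n/y^n)^\alpha .
$$
By concavity, $\alpha h^{\alpha-1}k\ge k^\alpha-(1-\alpha)h^\alpha$ for $h,k>0$. We apply this to the off-diagonal terms in (\ref{z}). Since $\alpha+(1-\alpha)y=1-y$, we obtain
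\begin{align*}
\dot v_0&\ge-\alpha\la v_0+\frac\mu2\big(yv_1-(1-y)v_0\big),\\
\dot v_n&\ge\frac\la y\Big(v_{n-1}-\frac\omega2v_n\Big)-\alpha\la v_n+\mu\big(yv_{n+1}-(1-y)v_n\big),\quad n\ge1 .
\end{align*}
The exponent $\alpha$ was chosen so that $(2,\omega,\omega^2,\dots)$ is a left eigenvector of the coefficient matrix of $\la$ and, separately, of that of $\mu$. The eigenvalues are $\omega/(2y)-\alpha=\omega$ and $-(1-y)/2$. Hence $\Theta=2v_0+\sum_{n\ge1}\omega^nv_n$ satisfies
$$
\Theta(t)\ge\Theta(t_0)\exp\int_{t_0}^t\Big(\omega\la(u)-\frac{1-y}2\mu(u)\Big)du .
$$
The termwise summation is legitimate because $z_n$ is bounded by a Poisson tail. The average of the integrand is $\bar\mu\big(y^2-(1-y)/2\big)=-\alpha\beta_0$. Thus $\Theta(t)\ge e^{-\alpha\beta_0t-o(t)}$.

Put $\delta=\rho^{-1/2}$ and $Q=\sum_n\delta^nz_n$. Since $(y\delta)^2=\omega$, we have $v_n\le Q^\alpha\omega^{-\alpha n/2}$, and so $\Theta\le CQ^\alpha$. Therefore
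\begin{equation}\label{Q}
Q(t)\ge e^{-\beta_0t-o(t)} .
\end{equation}
On the other hand, (\ref{z}) gives
$$
\dot Q\le\Psi_t(\delta-1)\,Q+C\,\PP_e(\tau>t).
$$
The function $\bar\Psi$ has its unique minimum $-\gamma$ at $\delta-1$. Since $\bar\Psi(\delta_0-1)=-\beta_0$ and $\delta_0\ne\delta$, we have $\gamma>\beta_0$. If also $\beta>\beta_0$, then Lemma~\ref{l:pair} and Gronwall's inequality give $Q(t)\le e^{-ct+o(t)}$ with some $c>\beta_0$. This contradicts (\ref{Q}).
\end{proof}

{\bf Remark 3.} We do not know whether constant intensities also give the fastest convergence for three or more equal processors.

\section{Examples}

{\bf Example 1.} Consider the system of \cite{Z18}, with speeds $(1+\chi)\mu_2(t)$ and $\mu_2(t)$, where $\chi\ge0$ is a constant. By Corollary~\ref{c:iff}, its rate is $(\sqrt{\bar\mu}-\sqrt{\bar\la})^2$ for all intensities with the given averages exactly when
$$
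\bar\la/\bar\mu\ge\Big(\frac{1+\chi}{2+\chi}\Big)^2 .
$$
All three examples of \cite{Z18} satisfy this condition, which explains their plots. The exact rates are $1$, $7-4\sqrt3$ and $(\sqrt{11}-\sqrt8)^2$. The first example, with $\chi=0$, $\bar\mu=4$ and $\bar\la=1$, lies on the boundary. If $\bar\la$ is lowered to $4/9$, the averaged system has rate $16/9$, while periodic intensities give rates arbitrarily close to $14/9$.

\smallskip
{\bf Example 2.} Let jobs enter only at station $1$, with $\bar\la_1=2$, and let $p_{12}=p_{13}=1/2$, $p_{23}=1$. Stations $1$ and $3$ have one processor each, of mean speed $8$. Station $2$ has two equal processors of total mean speed $4$. Then $\nu=(2,1,2)$ and $(\beta_1,\beta_2,\beta_3)=(2,1,2)$, so $\beta_*=\gamma=1$. The rate equals $1$ however the four intensities vary in time. If an arbitrarily small fraction of the jobs is sent back from station $3$ to station $1$, the averages no longer guarantee any positive rate.

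\smallskip
{\bf Example 3.} Let all jobs enter at station $1$, a heterogeneous multiprocessor. With probability $p\in(0,1)$ a served job visits a disk, station $2$, and then returns. Let the intensities be periodic and let $\bar\mu_2>p\bar\mu_1$. Here $G_{11}=1/(1-p)$. By Theorem~\ref{th:heavy}, when the arrival profile is scaled so that $\bar\la_1$ is close enough to the capacity $(1-p)\bar\mu_1$,
$$
\beta=\Big(\sqrt{(1-p)\bar\mu_1}-\sqrt{\bar\la_1}\Big)^2 .
$$
This value depends neither on the periodic terms, nor on the speed of the disk, nor on how the capacity of station $1$ is divided among its processors.

\end{document}
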